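# Learning Analysis of Gaussian Mixtures with Component-wise Covariances: The Logarithmic Factors in the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of $k$ Gaussians in $\mathbb R^d$ can be learned to accuracy $\varepsilon$ from $kd^2/\varepsilon^2$ samples, up to logarithmic factors. Whether these factors can be removed has remained open. We show that they cannot, in any dimension $d\ge2$, and we determine them over a wide range of parameters. In Hellinger distance, for all $k,d\ge2$ and all small $\varepsilon\le1/k$, the sample complexity is
$$\Theta\!\left(\frac{k\,[\,d^2\log\log(1/\varepsilon)+d\log(1/\varepsilon)\,]}{\varepsilon^2}\right).$$
In total variation it is $\Theta(k[d^2\log\log k+d\log k]/\varepsilon^2)$ whenever $k$ and $1/\varepsilon$ are polynomially related. For every fixed $d\ge 2$ it is $\Theta(k\log k/\varepsilon^2)$, from constant down to exponentially small $\varepsilon$. No condition is placed on the weights, means or covariances. The upper bounds rest on a volume estimate in the space of Gaussians and a local entropy bound for clipped polynomial maps. The lower bounds hide thin or diffuse components inside a standard Gaussian.

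## 1 Introduction

Gaussian mixtures are among the most widely used probabilistic models in machine learning. Much of their flexibility comes from giving each component its own covariance. Let $\mathcal M_{k,d}$ be the class of densities
$$p=\sum_{j=1}^k w_j\,\mathcal N(\mu_j,\Sigma_j),\qquad w_j\ge0,\quad \sum_jw_j=1,\quad \mu_j\in\mathbb R^d,\quad\Sigma_j\succ0 .$$
Given $n$ independent observations from an unknown $p\in\mathcal M_{k,d}$, we seek a density within distance $\varepsilon$ of $p$.

The model has about $kd^2$ parameters, which suggests that $\Theta(kd^2/\varepsilon^2)$ observations are necessary and sufficient. In total variation this is correct for $k=1$ (Devroye et al., 2020). It is also correct for $d=1$, because a difference of two univariate mixtures changes sign $O(k)$ times (Kalai et al., 2010). Ashtiani et al. (2020) proved that it is correct in general up to polylogarithmic factors, and left open whether those factors are needed.

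However, the available methods do not decide this question. Compression and covering arguments pay a logarithm for every parameter. The Vapnik–Chervonenkis (VC) method has no such loss in $\varepsilon$, but the known bound on the relevant VC dimension is $O(k^4d^4)$. The known lower bounds use well-separated components, so they cannot exceed $k$ times the cost of one Gaussian.

In this paper we prove that the parameter count is not the right answer, and we identify the correction; see Theorem 6. In particular:

1. We prove lower bounds that exceed $kd^2/\varepsilon^2$ by an unbounded factor. In total variation, $k\log k/\varepsilon^2$ observations are already necessary in the plane. An additional double logarithm multiplies $kd^2$ in high dimension.
2. We prove the upper bound $O(k[d^2\log\log(k/\varepsilon)+d\log(k/\varepsilon)]/\varepsilon^2)$ in Hellinger distance, hence also in total variation. In Hellinger distance it is optimal whenever $\varepsilon\le k^{-\Omega(1)}$.

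Two observations explain the form of the answer. (i) A candidate component can fit sampling noise only if it overlaps a true component. Up to constant Hellinger distance, there are at most $\exp\{O(d^2\log L+dL)\}$ Gaussians whose overlap with a given one is at least $e^{-L}$. The first term counts small changes in many directions, and the second counts large changes in a few. (ii) Near any one of these Gaussians, a component is well approximated by a polynomial of degree $O(L)$ in its parameters. The statistical cost of a parameter is then only the logarithm of this degree.

Section 2 defines the estimators. Section 3 reduces the mixture model to finitely many polynomial models. Section 4 states and proves the main result. Section 5 discusses related work, and Section 6 concludes.

## 2 Density Estimation with Gaussian Mixtures

We write
$$\mathrm{TV}(p,q)=\tfrac12\int|p-q|,\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \rho(p,q)=\int\sqrt{pq}.$$
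Thus $h^2=2-2\rho$ and $\mathrm{TV}\le h$. Let $n_{\rm H}(k,d,\varepsilon)$ be the least $n$ for which some estimator $\hat q$ satisfies $h(p,\hat q)\le\varepsilon$ with probability at least $2/3$ for every $p\in\mathcal M_{k,d}$. The estimator may output any density. Define $n_{\rm TV}(k,d,\varepsilon)$ in the same way.

For $x\ge1$ put
$$L_1(x)=1+\log x,\qquad L_2(x)=1+\log L_1(x).$$
The letters $c,C$ denote positive universal constants that may change between occurrences. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\varphi_0=\mathcal N(0,I)$. The space $\mathcal P$ of polynomials of degree at most two on $\mathbb R^d$ has dimension $V=(d+1)(d+2)/2$. The sample is $X_1,\dots,X_n$, with common law $P$ and empirical measure $P_n$. Suprema and minimizations may be restricted to countable dense parameter sets, which settles measurability.

We use the following standard facts.

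* **(F1)** $M\ge W$ real polynomials of degree at most $t$ in $W$ variables have at most $(8etM/W)^W$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995).
* **(F2)** For a fixed function $f$, the sets $\{Z>f\}$, $Z\in\mathcal P$, have VC dimension at most $V$ (Dudley, 1978; Wenocur and Dudley, 1981). A class of VC dimension at most $v$ has at most $(eN/v)^v$ traces on $N\ge v$ points, and satisfies $\mathbb E\sup_A|P_n(A)-P(A)|\le C\sqrt{v/n}$ (Devroye and Lugosi, 2001).
* **(F3)** Let $0\in\mathcal T\subset\mathbb R^n$ have covering numbers $N(\mathcal T,x)$, and let $\xi$ be a vector of independent uniform signs. Then $\|\sup_{v\in\mathcal T}\langle\xi,v\rangle\|_{L^4}\le C\int_0^{\operatorname{diam}\mathcal T}\sqrt{1+\log N(\mathcal T,x)}\,dx$ (Vershynin, 2018, Section 8.1).
* **(F4)** Suppose $p$ is drawn from a prior that gives mass at most $e^{-H}$ to every ball of radius $\varepsilon$, and $\mathrm{KL}(p\|\bar p)\le K$ almost surely for a fixed $\bar p$. Then every estimator is within $\varepsilon$ of $p$ with probability at most $(nK+\log2)/H$ (Fano's inequality; see Duchi and Wainwright, 2013).
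* **(F5)** $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\ge\frac1{100}\min\{1,|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I|\}$ (Devroye et al., 2018).
* **(F6)** The angle $\theta$ between a fixed vector and a uniform unit vector in $\mathbb R^N$, $N\ge2$, satisfies $\Pr(\sin\theta\le x)\le x^{N-1}$ and $\mathbb Ee^{s\cos\theta}\le e^{s^2/(2N)}$. The first bound holds because $\sin\theta$ has density proportional to $x^{N-2}/\sqrt{1-x^2}$.

### 2.1 Clipped Likelihood Ratios: Estimation in Hellinger Distance

The likelihood is unbounded on $\mathcal M_{k,d}$ when $k\ge2$. We therefore use a variant of the $\rho$-estimator of Baraud et al. (2017). Let
$$\psi(u)=\max\{-2,\min\{2,\log u\}\},\qquad \Upsilon(q)=\sup_{q'\in\mathcal M_{k,d}}\sum_{i=1}^n\psi\!\left(\frac{q'(X_i)}{q(X_i)}\right).$$
The function $\Upsilon$ is continuous in the parameters of $q$. Choose $\hat q\in\mathcal M_{k,d}$ such that
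$$\Upsilon(\hat q)\le\inf_{q\in\mathcal M_{k,d}}\Upsilon(q)+1.\tag{1}$$
Our concern is sample size, and we make no claim of computational efficiency.

### 2.2 Semialgebraic Test Sets: Estimation in Total Variation

The minimum distance estimator of Yatracos (1985) compares densities on the sets $\{q>q'\}$. Replacing the exponentials that define these sets by piecewise polynomials gives a second upper bound. It is useful for very small $\varepsilon$ and allows misspecification.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an estimator $\tilde q\in\mathcal M_{k,d}$ such that, for every density $p$,*
$$\mathbb E\,\mathrm{TV}(p,\tilde q)\le3\inf_{q\in\mathcal M_{k,d}}\mathrm{TV}(p,q)+3\varepsilon+C\sqrt{\frac{kd^2[L_1(k)+L_2(1/\varepsilon)]}{n}}.$$

The proof is in Appendix A.

## 3 Geometry of the Hypothesis Space

### 3.1 Counting the Gaussians Near a Component

The quantities $h$ and $\rho$ are invariant under invertible affine maps. For $\varphi=\mathcal N(\mu,\Sigma)$ and $Y=(\Sigma-I)(\Sigma+I)^{-1}$, Gaussian integration gives
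$$\rho(\varphi,\varphi_0)=\det(I-Y^2)^{1/4}\exp\{-\tfrac14\mu^\top(I+\Sigma)^{-1}\mu\}.\tag{2}$$
Consequently,
$$c\,(|\mu|+|\Sigma-I|)\le h(\varphi,\varphi_0)\le C\,(|\mu|+|\Sigma-I|)\tag{3}$$
whenever either $h(\varphi,\varphi_0)$ or $|\mu|+|\Sigma-I|$ is below a small universal constant.

**Lemma 2.** *There is a universal $c_0>0$ with the following property. If $a,\varphi$ are Gaussian densities with $h(a,\varphi)\le c_0$, then $\varphi=\omega ae^Z$ for some $\omega\in(0,1]$ and $Z\in\mathcal P$ with $\int ae^{\pm2Z}\le2$. In particular, $\int\varphi^2/a\le2$.*

*Proof.* We may assume $a=\varphi_0$. Take $Z=b^\top x+x^\top Bx-\operatorname{tr}B$, where $b=\Sigma^{-1}\mu$ and $B=(I-\Sigma^{-1})/2$. Since $\int aZ=0$, Jensen's inequality gives $\omega\le1$. By (3), $|b|+|B|\le Cc_0$. For small $b$ and $B$,
$$\int ae^Z=\det(I-2B)^{-1/2}e^{-\operatorname{tr}B}\,e^{b^\top(I-2B)^{-1}b/2}\le e^{C(|b|^2+|B|^2)}.$$
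Apply this bound to $\pm2Z$ and take $c_0$ small. ∎

**Lemma 3.** *Let $\varphi_*$ be a Gaussian density and $\eta\in(0,1]$. The set of Gaussians $\varphi$ with $\rho(\varphi,\varphi_*)\ge\eta$ has a $c_0$-net in Hellinger distance of cardinality at most*
$$\exp\{C[\,dL_1(1/\eta)+d^2L_2(1/\eta)\,]\}.$$

*Proof.* Assume $\varphi_*=\varphi_0$, and put $D=d(d+3)/2$ and $L=L_1(1/\eta)$. The measure
$$d\nu=\det(\Sigma)^{-(d+2)/2}\,d\mu\,d\Sigma$$
is affine invariant. Here $d\Sigma$ is Lebesgue measure for the Frobenius inner product. All Hellinger balls of radius $c_0/2$ therefore have the same measure. By (3), the ball around $\varphi_0$ contains a Euclidean ball of constant radius in $\mathbb R^D$, on which the density of $\nu$ is at least $C^{-D}$. Its measure is thus at least $(c/D)^{D/2}$.

Next let $s\ge4(d+2)$. We integrate the $s$-th power of (2). Integration over $\mu$ contributes $(4\pi/s)^{d/2}\det(I+\Sigma)^{1/2}$. The substitution $\Sigma=2(I-Y)^{-1}-I$ has Jacobian $2^{d(d+1)/2}\det(I-Y)^{-(d+1)}$. Hence
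$$\begin{aligned}\int\rho(\varphi,\varphi_0)^s\,d\nu&\le C^Ds^{-d/2}\int_{\|Y\|_{\rm op}<1}\det(I-Y^2)^{s/4-(d+2)/2}\,dY\\&\le C^Ds^{-d/2}\int e^{-s|Y|^2/8}\,dY\le(C/s)^{D/2}.\end{aligned}$$

Take $N$ Gaussians in the given set with pairwise distances greater than $c_0$. Their balls of radius $c_0/2$ are disjoint. If $\varphi$ lies in the ball with center $a$, then Hölder's inequality and Lemma 2 give
$$\eta\le\int(\varphi\varphi_0)^{1/4}\varphi_0^{1/4}(a^2/\varphi)^{1/4}\le2^{1/4}\rho(\varphi,\varphi_0)^{1/2}.$$
So $\rho(\varphi,\varphi_0)\ge e^{-2L}$ on all these balls. Comparing measures,
$$\log N\le2sL+\tfrac D2\log(CD/s).$$
Choose $s=4(d+2)+D/L$. A maximal separated set is then the required net. ∎

### 3.2 Sparsity of the Remaining Components

The Gaussians that do not overlap $p$ have no finite net. Each of them, however, can affect only $O(d^2)$ observations. Fix $p\in\mathcal M_{k,d}$ and $n\ge kV$, and define
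$$\eta=\Big(\frac V{4n}\Big)^4,\qquad\mathcal S=\Big\{e^Z:Z\in\mathcal P,\ \int\min\{e^Z,p\}\le\eta\Big\},\tag{4}$$
$$\Xi=\sup_{s\in\mathcal S}\sum_{i=1}^n\min\Big\{1,\frac{s(X_i)}{p(X_i)}\Big\}.$$

**Lemma 4.** $\mathbb E\,\Xi\le CV$.

*Proof.* Put $\gamma=\sqrt\eta$ and $A_s=\{s>\gamma p\}$. Then $P(A_s)\le\gamma$, and
$$\Xi\le n\gamma+\sup_s\#\{i:X_i\in A_s\},\qquad n\gamma\le V.$$
By (F2), the sets $A_s$ have VC dimension at most $V$.

Extend the sample to $N=\lceil V/\gamma\rceil$ independent observations. Note that $2n/N\le\sqrt\gamma/2$. Suppose some $A_s$ contains at least $m$ of the first $n$ points. Since $N\gamma\le2V$, with conditional probability at least $1/2$ it contains at most $4V$ of the other points.

Now condition on the unordered set of all $N$ points. For a trace of size $u$ to satisfy both conditions, at least $j=\max\{m,u-4V\}$ of its points must be among the first $n$. This has probability at most
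$$\binom uj(n/N)^j\le2^{4V}(2n/N)^m.$$
A union bound over traces gives, for integers $m\ge2V$,
$$\Pr\Big(\sup_s\#\{i\le n:X_i\in A_s\}\ge m\Big)\le2\Big(\frac{32e}\gamma\Big)^V\Big(\frac{\sqrt\gamma}2\Big)^m\le2(32e)^V2^{-m}.$$
Summing this tail bound proves the claim. ∎

### 3.3 Reduction to a Polynomial Model

Apply Lemma 3, with $\eta/k$ in place of $\eta$, to each component of $p$. Call the members of the resulting nets *anchors*. Let $t$ be the least even integer with $2^{1-t}\le\eta$, and let $E_t(z)=\sum_{i\le t}z^i/i!$. Because $t$ is even, $E_t$ is positive on $\mathbb R$.

For a tuple $(a_1,\dots,a_k)$ of anchors, consider the functions
$$Q(x)=\sum_{j=1}^k\omega_j\,a_j(x)\,E_t(Z_j(x)),\qquad\omega_j\ge0,\quad Z_j\in\mathcal P.\tag{5}$$
For fixed $x$, this is a polynomial of degree at most $t+1$ in $W=k(V+1)$ parameters. These functions depend on $p$ and are used only in the analysis.

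**Proposition 5.** *For every $q\in\mathcal M_{k,d}$ there is a function $Q$ of the form (5) such that $|q-Q|$ is bounded by a sum of at most $2k$ members of $\mathcal S$. Moreover,*
$$\log\#\{\text{tuples of anchors}\}+W\log(2t+2)\le C\mathcal D,$$
*where $\mathcal D=k[\,dL_1(n/V)+d^2L_2(n/V)\,]$.*

*Proof.* Consider a term $w\varphi$ of $q$ with $w>0$, and let $\varphi_l$ be the components of $p$. If $\rho(\varphi,\varphi_l)<\eta/k$ for all $l$, then
$$\int\min\{w\varphi,p\}\le\sum_l\int\min\{\varphi,\varphi_l\}\le\eta.$$
Thus $w\varphi\in\mathcal S$, and we give this term the coefficient zero in (5).

Otherwise $\varphi$ is within $c_0$ of an anchor $a$. By Lemma 2, $w\varphi=\omega ae^Z$ with $\omega\le1$. Since $|e^z-E_t(z)|\le2^{-t}e^{2|z|}$,
$$|w\varphi-\omega aE_t(Z)|\le2^{-t}ae^{2Z}+2^{-t}ae^{-2Z}.$$
Each term on the right has integral at most $\eta$, so it belongs to $\mathcal S$.

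The last assertion follows from Lemma 3, because $k/\eta\le256(n/V)^5$ and $t\le CL_1(n/V)$. ∎

## 4 Sample Complexity Analysis

The analysis uses three techniques.

* Sparse random hyperplanes bound the local entropy of the models (5), at a cost of $\log t$ per parameter.
* Components that are thin in one direction force the term of order $d$ times a logarithm.
* Components that differ slightly from $\varphi_0$ in many directions force the term of order $d^2$ times a double logarithm.

### 4.1 Assumptions and Main Result

We assume only that the observations are independent with a common density in $\mathcal M_{k,d}$.

**Theorem 6.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for all $k,d\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,[\,dL_1(k/\varepsilon)+d^2L_2(1/\varepsilon)\,]\ \le\ \frac{\varepsilon^2\,n_{\rm H}(k,d,\varepsilon)}k\ \le\ C\,[\,dL_1(k/\varepsilon)+d^2L_2(k/\varepsilon)\,].\tag{6}$$
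*In total variation,*
$$\frac{\varepsilon^2\,n_{\rm TV}(k,d,\varepsilon)}k\ \ge\ c\,[\,dL_1(k)+d^2L_2(\min\{k,1/\varepsilon\})\,],\tag{7}$$
$$\frac{\varepsilon^2\,n_{\rm TV}(k,d,\varepsilon)}k\ \le\ C\min\big\{dL_1(k/\varepsilon)+d^2L_2(k/\varepsilon),\ \ d^2[L_1(k)+L_2(1/\varepsilon)]\big\}.\tag{8}$$
*The upper bounds are attained by estimators with values in $\mathcal M_{k,d}$.*

Comparing the two sides gives the following exact orders.

**Corollary 7.** *Fix $\gamma\in(0,1]$, and let $k,d\ge2$ and $\varepsilon\le\varepsilon_0$. The implied constants below depend only on $\gamma$, and in (iii) also on $d$.*

*(i) If $\varepsilon\le k^{-\gamma}$, then $n_{\rm H}\asymp k[\,dL_1(1/\varepsilon)+d^2L_2(1/\varepsilon)\,]/\varepsilon^2$.*

*(ii) If $k^{-1/\gamma}\le\varepsilon\le k^{-\gamma}$, then $n_{\rm TV}\asymp k[\,dL_1(k)+d^2L_2(k)\,]/\varepsilon^2$.*

*(iii) For fixed $d$, $n_{\rm H}\asymp k\log(k/\varepsilon)/\varepsilon^2$ for all $\varepsilon$, and $n_{\rm TV}\asymp k\log k/\varepsilon^2$ for $\varepsilon\ge\exp(-k^{1/\gamma})$.*

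In particular, the bound $O(kd^2/\varepsilon^2)$ fails in every dimension $d\ge2$, in both distances.

Theorem 6 is not tight in every regime. When $d$ is large and $1/\varepsilon$ grows much more slowly than any power of $k$, the two sides of (6) can differ by a factor of at most $CL_2(k)$. The bounds (7) and (8) also leave a gap in some regimes outside (ii) and (iii).

### 4.2 Framework of the Analysis

For the upper bound, we reduce the risk of (1) to an offset Rademacher average in the sense of Liang et al. (2015). Let $\tau(z)=\min\{z,1\}$, applied coordinatewise to vectors. For a function $q\ge0$ define
$$v_q=\Big(\tau\Big(\frac{q(X_i)/p(X_i)-1}7\Big)\Big)_{i\le n}\in[-\tfrac17,1]^n.$$
Put $\beta=1/120$ and $G(z)=\psi(1+7z)+\beta\psi(1+7z)^2$, with $\psi(0)=-2$. The function $G$ is Lipschitz on $[-\frac17,1]$, and $G(0)=0$.

**Lemma 8.** *The estimator (1) satisfies $n\,\mathbb Eh^2(p,\hat q)\le8\mathcal R+2$, where*
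$$\mathcal R=\mathbb E\sup_{q\in\mathcal M_{k,d}}\Big[\sum_i\xi_iG(v_{q,i})-\beta|v_q|^2\Big].$$

*Proof.* Write $f=f_q=\psi(q/p)$ and
$$\Gamma=n\sup_q[\,P_nf_q+h^2(p,q)/2\,].$$
Then $\Upsilon(p)\le\Gamma$. Since $\psi(1/u)=-\psi(u)$, we also have $\Upsilon(\hat q)\ge-nP_nf_{\hat q}\ge nh^2(p,\hat q)/2-\Gamma$. Hence $nh^2(p,\hat q)\le4\Gamma+2$.

The inequalities $\psi(u)\le2(\sqrt u-1)$ and $|\psi(u)|\le2e|\sqrt u-1|$ give $Pf\le-h^2(p,q)$ and $Pf^2\le30h^2(p,q)$. With $g=f+\beta f^2$, it follows that
$$P_nf+\tfrac12h^2(p,q)\le(P_n-P)f-2\beta Pf^2=(P_n-P)g-\beta P_nf^2-\beta Pf^2.$$
Replace $P$ by an independent empirical measure using Jensen's inequality, and exchange paired observations at random. This yields
$$\mathbb E\Gamma\le2\,\mathbb E\sup_q\sum_i[\,\xi_ig(X_i)-\beta f(X_i)^2\,].$$
Finally, $g(X_i)=G(v_{q,i})$ because $e^2<8$, and $|f(X_i)|\ge|v_{q,i}|$. ∎

For the lower bounds, we build a hard family with few components and repeat it at distant locations.

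**Lemma 9.** *Let $\operatorname{dist}$ be $\mathrm{TV}$ or $h$, and let $k'\le k$. Let $\pi$ be a probability measure on a family $\mathcal F\subset\mathcal M_{k',d}$ whose means and covariances are bounded. Suppose that, for some density $\bar p$, some $H\ge8$ and every $p\in\mathcal F$,*
$$\mathrm{KL}(p\|\bar p)\le A\delta^2,\qquad\pi\{p':\operatorname{dist}(p,p')\le\delta\}\le e^{-H}.$$
*Then learning $\mathcal M_{k,d}$ to accuracy $\delta/8$ in $\operatorname{dist}$ requires at least $\lfloor k/k'\rfloor H/(13A\delta^2)$ observations.*

*Proof.* Put $B=\lfloor k/k'\rfloor$. Draw $p_1,\dots,p_B$ independently from $\pi$, translate $p_b$ by $bTe_1$, and average the results. By convexity, the divergence of this mixture from the corresponding average of translates of $\bar p$ is at most $A\delta^2$.

As $T\to\infty$, the total variation between two such mixtures converges to the average of the blockwise values. The same holds for $h^2$. Both limits are uniform because $\mathcal F$ is tight. For large $T$, two mixtures within distance $\delta/4$ are therefore within distance $\delta$ in at least half of the blocks.

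By the triangle inequality, every ball of radius $\delta/8$ has prior mass at most $2^Be^{-HB/2}\le e^{-HB/4}$. By (F4), success with probability $2/3$ requires $nA\delta^2\ge HB/6-\log2\ge HB/13$. ∎

We always apply Lemma 9 with $\delta=8\varepsilon$. As a first application, take $k'=1$ and $p=\mathcal N(0,I+\Delta)$, with $\Delta$ uniform in the Frobenius ball of symmetric matrices of radius $200e^8\delta\le1/2$. Then $\mathrm{KL}(p\|\varphi_0)\le|\Delta|^2$. By (F5), distance at most $\delta$ forces $|\Delta-\Delta'|\le200\delta$, so we may take $H=4d(d+1)$. Thus
$$n_{\rm H}\ge n_{\rm TV}\ge c\,kd^2/\varepsilon^2.\tag{9}$$

### 4.3 Sample Error Estimation via Sparse Random Hyperplanes

A pseudo-dimension bound would cover the set below at scale $\delta r$ with entropy proportional to $\log(\sqrt n/(\delta r))$. We need a bound that depends on the relative scale $\delta$ alone.

**Lemma 10.** *Let $\mathcal U\subset[-1,\infty)^n$ be contained in the image of a polynomial map $\mathbb R^W\to\mathbb R^n$ of degree at most $t$, where $t\ge1$. Let $r\ge1$ and $\delta\in(0,1]$. Every $\delta r$-separated subset of $\{v\in\tau(\mathcal U):|v|\le r\}$ has at most $(2t/\delta)^{CW}$ elements.*

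*Proof.* Let the set $J$ contain each index independently with probability $1/(2r^2)$. With independent standard normal variables $g_0,\dots,g_n$, define
$$\Lambda(a)=g_0+\sum_{i\in J}g_ia_i.$$
Suppose $a,b\in\mathcal U$ satisfy $|\tau a|,|\tau b|\le r$ and $|\tau a-\tau b|\ge\delta r$. We claim that
$$\Pr(\Lambda(a)\Lambda(b)<0)\ge c\delta^5.\tag{10}$$

Put $y_i=(\tau a_i-\tau b_i)^2\le4$. This vanishes when both $a_i$ and $b_i$ are at least one. After exchanging $a$ and $b$ if necessary, the set $A=\{i:a_i\ge1\}$ therefore satisfies $\sum_{i\notin A}y_i\ge\delta^2r^2/2$. Since $A$ has at most $r^2$ elements, $J$ avoids $A$ with probability at least $1/2$. This event is independent of $J\setminus A$.

The variable $Y=\sum_{i\in J\setminus A}y_i$ has $\mathbb EY\ge\delta^2/4$ and $\operatorname{Var}Y\le4\mathbb EY$. The Paley–Zygmund inequality gives $\Pr(Y\ge\delta^2/8)\ge\delta^2/68$. The sum $\sum_{i\in J\setminus A}a_i^2$ has mean at most $1/2$, so it exceeds $68/\delta^2$ with probability at most $\delta^2/136$. Altogether, with probability at least $\delta^2/272$,
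$$|a_J|\le9/\delta\qquad\text{and}\qquad|a_J-b_J|\ge\delta/3.$$

On this event, consider the angle between $(1,a_J)$ and $(1,b_J)$. Moving $b_J$ toward $a_J$ until their distance is $\delta/3$ does not increase the angle. The two vectors then have length at most $10/\delta$ and span a parallelogram of area at least $\delta/3$. The angle is therefore at least $\delta^3/300$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. This proves (10).

Now take $N$ separated points and choose a preimage in $\mathcal U$ for each. By (10) and a union bound, some realization of $M=\lceil C\delta^{-5}(W+\log N)\rceil$ independent copies of $\Lambda$ gives these preimages distinct sign patterns. Each copy is a polynomial of degree at most $t$ in the $W$ parameters, however large $J$ is. By (F1), $x=W^{-1}\log N$ satisfies $e^x\le Ct\delta^{-5}(1+x)$. Hence $x\le C\log(2t/\delta)$. ∎

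**Proposition 11.** *If $n\ge kV$, then for every $p\in\mathcal M_{k,d}$ the estimator (1) satisfies*
$$\mathbb E\,h^2(p,\hat q)\le\frac{Ck\,[\,dL_1(n/V)+d^2L_2(n/V)\,]}n.$$

*Proof.* By Lemma 8, it suffices to show $\mathcal R\le C\mathcal D$. Condition on the sample, and let $\mathcal V$ be the set of vectors $v_Q$ with $Q$ of the form (5). By Proposition 5 and the subadditivity of $\min\{1,\cdot\}$, every $v_q$ is within $\ell_1$-distance $4k\Xi$ of $\mathcal V$. Both $G$ and $z\mapsto z^2$ are Lipschitz on $[-\frac17,1]$. Lemma 4 therefore gives
$$\mathcal R\le CkV+\mathbb E\sup_{v\in\mathcal V}\Big[\sum_i\xi_iG(v_i)-\beta|v|^2\Big].\tag{11}$$

For $r\ge1$ put $\mathcal V_r=\{0\}\cup\{v\in\mathcal V:|v|\le r\}$ and $\Gamma_r=\sup_{v\in\mathcal V_r}\sum_i\xi_iG(v_i)$. Applying Lemma 10 to each tuple of anchors, and then Proposition 5, we obtain
$$\log N(\mathcal V_r,\delta r)\le C\mathcal D\,L_1(1/\delta),\qquad 0<\delta\le1.$$
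By (F3), $\mathbb E_\xi\Gamma_r^4\le Cr^4\mathcal D^2$.

Let $r_j=2^j\sqrt{\mathcal D}$. The supremum in (11) is at most
$$\Gamma_{r_0}+\sum_{j\ge1}(\Gamma_{r_j}-\beta r_j^2/4)_+.$$
Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the expectation of this expression is at most $C\mathcal D+C\sum_j\mathcal D^2/r_j^2\le C\mathcal D$. ∎

### 4.4 Lower Bounds from Thin Components

**Proposition 12.** *For $k,d\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$n_{\rm H}\ge c\,kdL_1(1/\varepsilon)/\varepsilon^2\qquad\text{and}\qquad n_{\rm TV}\ge c\,kdL_1(k)/\varepsilon^2.$$

*Proof.* Let $\sigma\in(0,1)$. Draw $a=(u,b)$ with $u$ uniform on the unit sphere and $b$ independent and uniform on $[-1,1]$. Define
$$\varphi_a=\mathcal N\big(bu,\ I-(1-\sigma^2)uu^\top\big),\qquad S_a=\{x:|u^\top x-b|\le2\sigma\}.$$
One-dimensional integration gives
$$\varphi_a(S_a)\ge0.95,\qquad\varphi_0(S_a)\le2\sigma,\qquad\int\varphi_a^2/\varphi_0\le3/\sigma.$$

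Fix $a'=(u',b')$, and let $\theta$ be the angle between $u$ and $u'$. Under $\varphi_{a'}$, the variable $u^\top X-b$ is normal with mean $b'\cos\theta-b$ and standard deviation at least $\sin\theta$. A normal density with mean $\mu$ and standard deviation $s$ is at most $0.4\min\{1/s,1/|z-\mu|\}$ at $z$. Setting $\vartheta=\max\{\sin\theta,|b'\cos\theta-b|\}$ and using (F6), we obtain
$$\varphi_{a'}(S_a)\le4\sigma/\vartheta,\qquad\Pr_a(\vartheta\le x)\le x^d.\tag{12}$$

*Hellinger distance.* Let $p_a=(1-\sigma)\varphi_0+\sigma\varphi_a$. Then $\mathrm{KL}(p_a\|\varphi_0)\le\chi^2(p_a\|\varphi_0)\le3\sigma$. By (12), $\varphi_{a'}(S_a)\le1/8$ except with probability $(32\sigma)^d$. In that case $p_a(S_a)-p_{a'}(S_a)\ge0.8\sigma$, and both masses are at most $3\sigma$. Hence
$$h(p_a,p_{a'})\ge\sqrt{p_a(S_a)}-\sqrt{p_{a'}(S_a)}>\sqrt\sigma/5.$$
Apply Lemma 9 with $k'=2$, $\sigma=1600\varepsilon^2$ and $H=d\log(1/(32\sigma))$.

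*Total variation.* By (9), we may assume that $m=k-1$ exceeds a large constant. Let $\sigma=1/(2400m)$, draw $\mathbf a=(a_1,\dots,a_m)$ independently, and put $S_{\mathbf a}=\bigcup_jS_{a_j}$. Say that $\mathbf a$ *catches* $a'$ if $\varphi_{a'}(S_{\mathbf a})>1/8$.

We first bound the probability that a fixed $a'$ is caught. For integers $s\ge6$, let $N_s=\#\{j:\vartheta_j\le2^{-s}\}$ and $n_s=\lceil m2^{-5s/4}\rceil$. If $N_s<n_s$ for all $s$, then
$$\sum_j\vartheta_j^{-1}\le64m+\sum_{s\ge6}2^{s+1}N_s\le69m,$$
and (12) shows that $a'$ is not caught. Since $d\ge2$, the binomial tail bound gives
$$\Pr(N_s\ge n_s)\le(e\,2^{5s/4-sd})^{n_s}\le2^{-sdn_s/4}.$$
Either $s\ge\frac12\log_2m$ or $n_s\ge m^{3/8}$. In both cases $sn_s\ge\frac s2+\frac14\log_2m$ for large $m$. Summing over $s$, the probability that $a'$ is caught is at most $3m^{-d/16}$.

Let $\varphi_{\mathbf a}=m^{-1}\sum_j\varphi_{a_j}$ and $\bar\varphi=\mathbb E\varphi_a$. By independence, $\mathbb E\int(\varphi_{\mathbf a}-\bar\varphi)^2/\varphi_0\le3/(m\sigma)$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ both
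$$\Pr_{a'}(\mathbf a\text{ catches }a')\le12m^{-d/16}\qquad\text{and}\qquad\int(\varphi_{\mathbf a}-\bar\varphi)^2/\varphi_0\le C$$
hold. Let $\pi$ be the law of $p_{\mathbf a}=(1-\alpha)\varphi_0+\alpha\varphi_{\mathbf a}$ conditioned on this event, where $\alpha=24\varepsilon\le1/2$. With $\bar p=(1-\alpha)\varphi_0+\alpha\bar\varphi$, we have $\mathrm{KL}(p_{\mathbf a}\|\bar p)\le C\alpha^2$.

If $\mathbf a$ catches at most half of the entries of $\mathbf a'$, then
$$\mathrm{TV}(p_{\mathbf a},p_{\mathbf a'})\ge\alpha\,[\varphi_{\mathbf a}(S_{\mathbf a})-\varphi_{\mathbf a'}(S_{\mathbf a})]\ge\alpha\,(0.95-\tfrac9{16})>\alpha/3.$$
The remaining $\mathbf a'$ have $\pi$-probability at most
$$2\cdot2^m(12m^{-d/16})^{m/2}\le e^{-cmd\log m}.$$
Lemma 9 with $k'=k$ completes the proof. ∎

### 4.5 Lower Bounds from Diffuse Components

Put $\zeta=e^{10}$. In this subsection
$$\lambda_0\le\lambda\le c_1d^{1/3},\tag{13}$$
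where $\lambda_0$ is a sufficiently large and $c_1\le1/10$ a sufficiently small universal constant.

Let $U$ be uniform on the Frobenius unit sphere of symmetric $d\times d$ matrices, conditioned on $\|U\|_{\rm op}\le C/\sqrt d$. By the standard norm bound for a Gaussian symmetric matrix, this event has probability at least $1/2$ for a suitable $C$. Conditioning therefore at most doubles the bounds in (F6). Define
$$\Delta=\sqrt{2\lambda}\,U,\qquad\varphi_U=\mathcal N(0,I+\Delta),\qquad r_U=\varphi_U/\varphi_0.$$
Norms and inner products of functions are taken with respect to $\varphi_0$.

Call $U,U'$ *distant* if $\langle U,U'\rangle\le1-\lambda^{-1/2}$. By (F6), for every fixed $U'$,
$$\Pr(U,U'\text{ are not distant})\le2(\sqrt2\,\lambda^{-1/4})^{d^2/2}\le\lambda^{-d^2/10}.\tag{14}$$
Let $r_U^+$ be the projection of $r_U$ onto the Hermite polynomials of degree greater than $\lambda$, and put $\kappa(U,U')=e^{-\lambda}\langle r_U^+,r_{U'}^+\rangle$.

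**Lemma 13.** *For $j\le4$ and any $U_1,\dots,U_j$ in the support of $U$,*
$$\Big|\log\int r_{U_1}\cdots r_{U_j}\,\varphi_0-\lambda\sum_{i<i'}\langle U_i,U_{i'}\rangle\Big|\le0.01.\tag{15}$$
*Moreover:*

*(a) $0.9\le\kappa(U,U)\le1.1$;*

*(b) $|\kappa(U,U')|\le4e^{-\sqrt\lambda}$ if $U,U'$ are distant;*

*(c) $|\kappa(U,U')|\le4e^{-5\lambda}$ if $|\langle U,U'\rangle|\le1/\zeta$.*

*Proof.* With $M_i=I-(I+\Delta_i)^{-1}$, the integral in (15) equals
$$\det\Big(I-\sum_iM_i\Big)^{-1/2}\prod_i\det(I-M_i)^{1/2}.$$
Expand its logarithm. The linear terms cancel, and the quadratic terms give $\frac12\sum_{i<i'}\langle M_i,M_{i'}\rangle$. The remainder, and the error made by replacing $M_i$ with $\Delta_i$, are at most
$$C\max_i\|\Delta_i\|_{\rm op}\max_i|\Delta_i|^2\le C\lambda^{3/2}d^{-1/2}.$$
This proves (15) for small $c_1$.

The function $r_U$ is even. Let $r_U^{(j)}$ be its Hermite component of degree $2j$. For $z\in[0,1]$, the Ornstein–Uhlenbeck operator with correlation $\sqrt z$ multiplies $r_U^{(j)}$ by $z^j$ and replaces $\Delta$ by $z\Delta$. Gaussian integration then gives
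$$K(z):=\sum_jz^j\langle r_U^{(j)},r_{U'}^{(j)}\rangle=\det(I-z\Delta\Delta')^{-1/2}.$$
For small $c_1$, the right side extends analytically to a neighborhood of the disc $|z|\le\zeta$. On this disc,
$$|\log K(z)-z\lambda\langle U,U'\rangle|\le C\zeta^2|\Delta\Delta'|^2\le C\zeta^2\lambda^2/d\le0.01.$$

Taking $U'=U$ gives $\|r_U-r_U^+\|_2^2\le2^{\lambda/2}K(1/2)\le2e^{0.85\lambda}$. Together with (15) and the Cauchy–Schwarz inequality, this proves (a) and (b) for large $\lambda_0$.

In case (c), $|K(z)|\le2e^\lambda$ on $|z|=\zeta$. Cauchy's estimate bounds the $j$-th coefficient of $K$ by $2e^\lambda\zeta^{-j}$. Summing over $j>\lambda/2$ proves (c). ∎

**Proposition 14.** *Let $k\ge2$ and $\varepsilon\le\varepsilon_0$. Suppose (13) holds and $\lambda\le c_1\log(1/\varepsilon)$. Then*
$$n_{\rm H}\ge c\,kd^2\log\lambda/\varepsilon^2.$$
*If also $\lambda\le c_1\log k$, the same bound holds for $n_{\rm TV}$.*

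*Proof. Hellinger distance.* Let $p_U=(1-\alpha)\varphi_0+\alpha\varphi_U$ with $\alpha=40\varepsilon e^{-\lambda/2}$. Our assumptions give $\alpha\le e^{-2\lambda}$. By (15), $\mathrm{KL}(p_U\|\varphi_0)\le2\alpha^2e^\lambda$.

Let $U,U'$ be distant, and write $r=r_U$ and $r'=r_{U'}$. By (15),
$$e^\lambda\le\|r-r'\|_2^2\le3e^\lambda,\qquad\int(r-r')^2(r+r')\varphi_0\le\int(r^3+r'^3)\varphi_0\le3e^{3\lambda}.$$
The Cauchy–Schwarz inequality gives
$$h^2(p_U,p_{U'})\ge\frac{\alpha^2}2\int\frac{(r-r')^2\varphi_0}{2+\alpha r+\alpha r'}\ge\frac{\alpha^2\|r-r'\|_2^4}{2\int(r-r')^2(2+\alpha r+\alpha r')\varphi_0}\ge\frac{\alpha^2e^\lambda}{18}>(8\varepsilon)^2.$$
By (14), Lemma 9 applies with $k'=2$ and $H=\frac1{10}d^2\log\lambda$.

*Total variation.* The $L^1$ norm of one perturbation is much smaller than its $L^2$ norm. We average enough perturbations to make the two comparable. Let $m=\lceil e^{4\lambda}\rceil$, so that $m+1\le k$. Draw $\mathbf U=(U_1,\dots,U_m)$ independently, and put
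$$\bar r=\mathbb Er_U,\qquad F_{\mathbf U}=\sum_j(r_{U_j}-\bar r).$$
By independence, (15) and (F6),
$$\mathbb E\|F_{\mathbf U}\|_4^4\le Cme^{6\lambda}+Cm^2e^{2\lambda}\,\mathbb Ee^{4\lambda\langle U_1,U_2\rangle}\le Cm^2e^{2\lambda}.$$
By (F6), the probability that $|\langle U_i,U_j\rangle|>1/(2\zeta^2)$ for some $i\ne j$ is at most $4m^2e^{-d^2/(16\zeta^4)}$. By (13), this is at most $1/4$. Thus, with probability at least $1/2$,
$$\|F_{\mathbf U}\|_4^2\le Cme^\lambda\qquad\text{and}\qquad|\langle U_i,U_j\rangle|\le\frac1{2\zeta^2}\quad(i\ne j).\tag{16}$$

Suppose $\mathbf U$ and $\mathbf U'$ satisfy (16). If a unit matrix has inner product larger than $1/\zeta$ in absolute value with $N\ge1$ of the $U_i$, then pairing it with their signed sum gives
$$N/\zeta\le\big(N+N^2/(2\zeta^2)\big)^{1/2}.$$
Hence $N\le2\zeta^2$. Let $J$ be the set of indices $j$ for which $U'_j$ is distant from every $U_i$. For $j\in J$, Lemma 13 gives
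$$\sum_i|\kappa(U_j',U_i)|\le8\zeta^2e^{-\sqrt\lambda}+4me^{-5\lambda}\le0.1,\qquad\sum_{i\ne j}|\kappa(U'_j,U'_i)|\le0.1.$$
The function $\Phi=\sum_{j\in J}r^+_{U'_j}$ therefore satisfies
$$\langle\Phi,F_{\mathbf U'}-F_{\mathbf U}\rangle\ge0.7\,|J|e^\lambda,\qquad\|\Phi\|_2^2\le1.2\,|J|e^\lambda.$$
If $|J|\ge m/2$, it follows that $\|F_{\mathbf U'}-F_{\mathbf U}\|_2^2\ge me^\lambda/5$. The inequality $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2$ and (16) then give
$$\|F_{\mathbf U'}-F_{\mathbf U}\|_1>c_2\sqrt{me^\lambda}\tag{17}$$
for a universal $c_2>0$.

Let $\pi$ be the law, conditioned on (16), of
$$p_{\mathbf U}=(1-\alpha)\varphi_0+\frac\alpha m\sum_j\varphi_{U_j},\qquad\alpha=\frac{16\varepsilon}{c_2}\sqrt{me^{-\lambda}}.$$
Here $\alpha\le C\varepsilon e^{3\lambda/2}\le1/2$ for small $\varepsilon_0$. With $\bar p=(1-\alpha+\alpha\bar r)\varphi_0$,
$$\mathrm{KL}(p_{\mathbf U}\|\bar p)\le2\alpha^2\|F_{\mathbf U}\|_2^2/m^2\le C\varepsilon^2.$$
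By (17), $\mathrm{TV}(p_{\mathbf U},p_{\mathbf U'})>8\varepsilon$ whenever $|J|\ge m/2$. For fixed $\mathbf U$, (13) and (14) bound the $\pi$-probability of $|J|<m/2$ by
$$2\cdot2^m\big(m\lambda^{-d^2/10}\big)^{m/2}\le e^{-cmd^2\log\lambda}.$$
Apply Lemma 9 with $k'=m+1$, noting that $m\lfloor k/(m+1)\rfloor\ge k/4$. ∎

### 4.6 Proof of Main Result

*Upper bounds.* For a constant $C_1\ge2$, let
$$n=\big\lceil C_1k\,[\,dL_1(k/\varepsilon)+d^2L_2(k/\varepsilon)\,]/\varepsilon^2\big\rceil.$$
Then $k\le n/V\le CC_1(k/\varepsilon)^3$, so $L_i(n/V)\le CL_1(C_1)L_i(k/\varepsilon)$ for $i=1,2$. Proposition 11 gives
$$\mathbb Eh^2(p,\hat q)\le C\varepsilon^2L_1(C_1)/C_1\le\varepsilon^2/3$$
for large $C_1$. Markov's inequality proves the upper bound in (6). Since $\mathrm{TV}\le h$, it also proves the first bound in (8). The second bound in (8) follows from Theorem 1, applied with $\varepsilon/18$, and Markov's inequality.

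*Lower bounds.* Proposition 12 and $n_{\rm H}\ge n_{\rm TV}$ give the terms linear in $d$ in (6) and (7).

For the quadratic terms, let $x=1/\varepsilon$ in the Hellinger case and $x=\min\{k,1/\varepsilon\}$ in the total variation case. Put $\lambda=c_1\min\{d^{1/3},\log x\}$. Use Proposition 14 if $\lambda\ge\lambda_0$, and (9) otherwise. In both cases the sample complexity is at least
$$c\,kd^2\min\{L_1(d),L_2(x)\}/\varepsilon^2.$$
If $L_1(d)\ge L_2(x)/2$, this is the required term. Otherwise $d\le\sqrt{L_1(x)}$, so $d^2L_2(x)\le2dL_1(x)$. The quadratic term is then dominated by the linear term already obtained. ∎

## 5 Related Works

**Sample complexity of Gaussian mixtures.** Suresh et al. (2014) proved a lower bound of order $kd/\varepsilon^2$ for spherical mixtures. Ashtiani et al. (2020) obtained $\tilde\Theta(kd^2/\varepsilon^2)$ for general mixtures by distribution compression. The repetition of a hard instance at distant locations in Lemma 9 follows these two papers. The VC bound $O(k^4d^4)$ comes from the method of Karpinski and Macintyre (1997). Lecestre (2023) analyzed $\rho$-estimators for mixtures whose components form VC-subgraph classes. For Gaussians, his result gives a squared Hellinger risk of order at most $kd^2\log n/n$. Proposition 11 replaces the logarithm multiplying $d^2$ by a double logarithm.

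**Local entropy of mixture models.** Gassiat and van Handel (2014), Doss et al. (2023) and Jia et al. (2023) study local Hellinger entropy for location mixtures. In particular, Doss et al. obtain squared Hellinger risk of order $d/n$ for fixed $k$, identity covariances and bounded means. Theorem 6 shows that a logarithm-free Hellinger rate is impossible for unrestricted Gaussians, already when $k=2$. For component-wise covariances, Canale and De Blasi (2017) give covering bounds in which order $d^2$ parameters per component each pay the logarithm of a condition number. Lemma 3 instead restricts the overlap with a true component, so that only order $d$ parameters pay a full logarithm.

**Unavoidable logarithms.** Related phenomena are known in other models. Histograms with free cells have a logarithmic factor in their Hellinger risk (Birgé and Massart, 1998), and the first half of Proposition 12 uses a similar hidden spike. Unions of $k$ concepts can have VC dimension larger than $k$ times that of one concept by a factor $\log k$ (Eisenstat and Angluin, 2007; Csikós et al., 2019). The double logarithm in Proposition 14 is related to the slow divergence of the likelihood ratio for normal mixtures found by Hartigan (1985).

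**Entropy of polynomial models.** Counting sign patterns is a standard tool in learning theory (Goldberg and Jerrum, 1995), and Zhang and Kileel (2023) bound covering numbers of polynomial images. Lemma 10 combines the extraction argument of Dudley (1978) with the random hyperplanes of Goemans and Williamson (1995). Subsampling the coordinates at rate $1/(2r^2)$ is what allows it to handle clipping with no dependence on $n$ or $r$.

## 6 Conclusion

Learning a mixture of $k$ Gaussians can cost more than any constant times $k$ times the cost of learning one Gaussian, as soon as $d\ge2$. Thin components contribute a logarithm multiplied by $kd$, and diffuse components contribute a double logarithm multiplied by $kd^2$. In Hellinger distance these two effects account for the whole sample complexity whenever $\varepsilon\le k^{-\Omega(1)}$. In total variation they do so whenever $k$ and $1/\varepsilon$ are polynomially related.

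Two questions remain open. The first is whether the factor $\log\log k$ is needed at constant accuracy in high dimension. The second is whether the lower bound (7) remains tight as $\varepsilon\to0$ with $k$ and $d$ fixed.

## Appendix A. Proof of Theorem 1

Let $q,q'\in\mathcal M_{k,d}$. After splitting components so that all weights are positive, write
$$q-q'=\sum_{j=1}^{2k}s_je^{Z_j},\qquad Z_j\in\mathcal P,$$
where $s_j=1$ for $j\le k$ and $s_j=-1$ otherwise.

Put $L=\log(2k/\varepsilon)$ and $t=\lceil5L\rceil$. For $z\le0$, let $\tilde E(z)=\mathbf 1\{z\ge-L\}\sum_{i\le t}z^i/i!$. Then
$$|e^z-\tilde E(z)|\le\max\{e^{-L},2^{-t}e^{2L}\}=\varepsilon/(2k).$$
Define
$$Z_*=\max_jZ_j,\qquad R=\sum_js_j\tilde E(Z_j-Z_*),\qquad A=\{R>0\}.$$
We have $|q-q'-e^{Z_*}R|\le\varepsilon e^{Z_*}\le\varepsilon(q+q')$. Hence $|q-q'|\le\varepsilon(q+q')$ on the symmetric difference of $A$ and $\{q>q'\}$. Let $\mathcal A$ be the class of all such sets $A$, and write $\|\cdot\|_{\mathcal A}$ for the largest discrepancy over $\mathcal A$. It follows that
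$$\mathrm{TV}(q,q')\le\|q-q'\|_{\mathcal A}+2\varepsilon.\tag{18}$$

The class $\mathcal A$ has $W=2kV$ parameters. Fix $M\ge W$ points. The signs of $Z_i-Z_j$ and $Z_i-Z_j+L$ at these points are signs of at most $8k^2M$ affine functions of the parameters. Once these signs are fixed, the value of $R$ at each point is a polynomial of degree at most $t$. Two applications of (F1) show that $\mathcal A$ has at most $(Ck^2tM^2/W^2)^W$ traces on the points. Its VC dimension is therefore at most
$$CW\log(2kt)\le Ckd^2[L_1(k)+L_2(1/\varepsilon)].$$

Choose $\tilde q\in\mathcal M_{k,d}$ minimizing $\|\tilde q-P_n\|_{\mathcal A}$ to within $\varepsilon$. For every $q\in\mathcal M_{k,d}$, (18) gives
$$\mathrm{TV}(q,\tilde q)\le2\|q-P_n\|_{\mathcal A}+3\varepsilon\le2\,\mathrm{TV}(p,q)+2\|P_n-P\|_{\mathcal A}+3\varepsilon.$$
The triangle inequality and (F2) complete the proof. ∎
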